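# A sharp connectivity threshold for redundancy among the Gale–Hoffman inequalities

Claude

*Autonomous unpublished manuscript*

For $k\geqslant3$ and $n\geqslant 2k+2$, the largest proportion of redundant Gale–Hoffman inequalities in a $k$-node-connected network with $n$ nodes is $\min\{1,(n/k)^2(3/4)^k\}$, up to absolute constant factors. The proof rests on a bound, of the best possible order, for the probability that a random set of nodes is disconnected.

*Key words:* Gale–Hoffman inequalities, facets, node connectivity, network reliability, minimum separating sets.

The feasible external flows of a capacitated network are described by one linear inequality for each set of nodes [3, 4]. Wallace and Wets [8] showed that such an inequality is redundant exactly when the set or its complement is disconnected. In two test networks with 20 nodes, their criterion removed 99.65% and 14.2% of the inequalities. This note asks how much can be removed, by any method, from the description of a network built to survive node failures. We find a sharp threshold, at node connectivity

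$$2\log_{4/3}(n/\log n)=(4.818\ldots+o(1))\log_2 n .$$

If the connectivity exceeds this value by an amount tending to infinity, almost all the inequalities define facets, whatever the network. If it falls short by such an amount, there are networks in which almost all of them are redundant.

The question is one of reliability, since it asks how often a random set of nodes is connected. For random sets of *edges* the answer is classical. If each edge of a $k$-edge-connected graph is kept with probability $t$, the probability of disconnection is $O(n^2(1-t)^k)$, and a ring attains this order; see Lomonosov and Polesskii [7] and Karger [6]. For nodes, the closest work is that of Censor-Hillel, Ghaffari, Giakkoupis, Haeupler and Kuhn [1], which improves on [2]. They prove that if $kt^2$ exceeds a sufficiently large multiple of $\log n$, then with high probability the retained nodes induce a connected, and even highly connected, graph. This gives the order of magnitude of our threshold. We determine its leading constant and its second-order term, and we find the worst-case probability of disconnection to within a constant factor. As a by-product, we remove a factor $k$ from Kanevsky's bound [5] on the number of minimum separating sets, which makes that bound tight.

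Three ingredients are borrowed. Following the components while the sampling probability grows is a standard device in edge reliability. Joining components through paths with one or two inner nodes comes from [1, 2]. Cliques joined by matchings are familiar extremal examples, cf. [2, 5]. The new step is a switching argument that compares the numbers of paths of the two kinds with no loss of a constant factor.

Let $[\mathcal N,\mathcal A]$ be a directed network with $n$ nodes. Neighbors, degrees $d(v)$ and connectedness always refer to the underlying simple undirected graph. For $Y\subset\mathcal N$, let $\nu(Y)$ be the number of components of the subgraph induced by $Y$, with $\nu(\emptyset)=0$. The network is *$k$-connected* if $n>k$ and it remains connected after the deletion of any set of fewer than $k$ nodes. In that case $d(v)\geqslant k$ for all $v$.

Given an external flow $f\in\mathbb R^{\mathcal N}$ and capacities $c\in\mathbb R_+^{\mathcal A}$, write $f(Y)$ for the net supply in $Y$ and $c(\vec Y)$ for the total capacity of the arcs leaving $Y$. The pair $(f,c)$ is feasible if and only if $f(\mathcal N)=0$ and the *Gale–Hoffman inequalities*

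$$f(Y)\leqslant c(\vec Y),\qquad \emptyset\neq Y\subsetneq\mathcal N,$$

are satisfied. We use the result of [8] in the following form.

**Wallace–Wets criterion.** *The inequality associated with a nonempty proper subset $Y$ is redundant if and only if $\nu(Y)\geqslant2$ or $\nu(\mathcal N\setminus Y)\geqslant2$.* $\square$

Nothing more can be removed by fixing the capacities, provided they are positive and the network is connected. Indeed, the feasible $f$ then form a polytope of dimension $n-1$, the sum of one segment for each arc. On the face that maximizes $f(Y)$, the flows on the arcs between $Y$ and $\mathcal N\setminus Y$ are fixed and the others are free within their bounds. This face therefore has dimension $n-\nu(Y)-\nu(\mathcal N\setminus Y)$. Distinct sets $Y$ give distinct outer normal directions in the hyperplane $f(\mathcal N)=0$. Hence the sets retained by the criterion give distinct facets, and every linear description without auxiliary variables needs an inequality for each of them.

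Let $\rho$ be the number of redundant inequalities divided by $2^n$, so that there are $(1-\rho)2^n-2$ facets, and put

$$\lambda:=\frac nk\Big(\frac34\Big)^{k/2}.$$

**Theorem (proportion of redundant inequalities).** *Let $k\geqslant3$.*

(a) *Every $k$-connected network with $n$ nodes satisfies $\rho\leqslant1800\,\lambda^2$.*

(b) *For every $n\geqslant2k+2$, there is a $k$-connected network with $n$ nodes such that*

$$\rho\geqslant\tfrac1{200}\min\{1,\lambda^2\}\qquad\text{and}\qquad 1-\rho\leqslant(2+\lambda/2)\,\mathrm e^{-\lambda/4}.$$

To read off the threshold, set $k^*:=2\log_{4/3}(n/\log n)$, so that

$$\lambda=\frac{\log n}{k}\Big(\frac34\Big)^{(k-k^*)/2},$$

and let $n\to\infty$. If $k-k^*\to+\infty$, then $\lambda\to0$, and all $k$-connected networks have $(1-o(1))2^n$ facets. If $k-k^*\to-\infty$ with $k\geqslant 3$, then $\lambda\to\infty$, and the networks in (b) have $o(2^n)$ facets.

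Part (a) will follow from the case $t=\frac12$ of the next result.

**Theorem (disconnection of a random node set).** *Consider a $k$-connected network with $n$ nodes, $k\geqslant3$. Let $Y$ contain each node independently with probability $t\in[0,1]$. Then*

$$\operatorname{Prob}\{\nu(Y)\geqslant2\}\leqslant900\,(n/k)^2(1-t^2)^k .$$

**Proof.** We may assume that $0<t<1$. Define

$$\varphi(0):=0,\qquad\varphi(\nu):=(\nu-1)(2\nu-3)\quad\text{for }\nu\geqslant1,$$

and let $\Phi(t):=\mathrm E\,\varphi(\nu(Y))$. The function $\varphi$ is nonnegative, and is at least 1 when $\nu\geqslant2$. It therefore suffices to prove the stated bound for $\Phi(t)$, which we do by means of a differential inequality.

Fix $Y$ and write $\nu=\nu(Y)$. For $v\notin Y$, let $j(v)$ be the number of components of $Y$ that contain a neighbor of $v$. Then $\nu(Y\cup\{v\})=\nu-j(v)+1$. When $j(v)=j\geqslant2$, adding $v$ lowers $\varphi$ by

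$$D(\nu,j):=\varphi(\nu)-\varphi(\nu-j+1)=(j-1)(4\nu-2j-3).$$

We divide this amount equally among the $j$ components concerned, and put $g(\nu,j):=D(\nu,j)/j$.

A *short connector* is a pair $(C,w)$, where $C$ is a component of $Y$, the node $w\notin Y$ has a neighbor in $C$, and $j(w)\geqslant2$. Its *value* is $g(\nu,j(w))$. Let $\Gamma(Y)$ be the total value of the short connectors. Let $\Gamma_2(Y)$ be the total value of those in which $w$ has exactly two neighbors in $Y$. Differentiating the product measure gives

$$(1-t)\Phi'(t)=\mathrm E\sum_{v\notin Y}\big[\varphi(\nu(Y\cup\{v\}))-\varphi(\nu(Y))\big]=B-\mathrm E\,\Gamma,\tag{1}$$

where $B$ is the contribution of the nodes with $j(v)=0$. Our task is to bound $\mathrm E\,\Gamma$ from below.

*Counting connectors.* Suppose that $\nu\geqslant2$, and let $C$ be a component of $Y$. Partition $\mathcal N\setminus Y$ into the set $X$ of nodes adjacent to $C$ and to another component, the set $U$ of nodes adjacent to $C$ and to no other component, and the set $W$ of nodes not adjacent to $C$. Fix a maximum matching $M$ between $U$ and $W$, chosen once and for all for each pair $(Y,C)$.

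By König's theorem, some set $Z\subset U\cup W$ with $|Z|=|M|$ meets all the edges between $U$ and $W$. Once $X\cup Z$ is deleted, no edge leaves $C\cup(U\setminus Z)$, while the nonempty set $Y\setminus C$ is still present. Hence

$$|X|+|M|\geqslant k.$$

For each edge $uv\in M$ with $u\in U$ and $v\in W$, call $(C,u,v)$ a *long connector* with *end* $v$. It is *proper* if $j(v)\geqslant1$, and *dangling* if $j(v)=0$. Summing over the components, we see that $Y$ has at least $k\nu$ connectors, short or long. A node $v$ is the end of at most $\nu-j(v)$ long connectors, since these belong to distinct components not adjacent to $v$. Sets with $\nu\leqslant1$ are given no connectors.

To a proper long connector whose end has $j(v)=j$, we assign the value

$$h(\nu,j):=\tfrac12\big[g(\nu,j+1)+g(\nu-j+1,2)\big],\qquad1\leqslant j\leqslant\nu-1.$$

Let $H(Y)$ be the total value of the proper long connectors, and $\delta(Y)$ the number of dangling ones. We claim that, for all $Y$,

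$$k\,\varphi(\nu(Y))\leqslant\Gamma(Y)+H(Y)+2|Y|\,\delta(Y).\tag{2}$$

This is clear if $\nu\leqslant1$. For $\nu\geqslant2$, put

$$m:=\varphi(\nu)/\nu=2\nu-5+3/\nu,\qquad\sigma_j:=2(j-2)+3/\nu.$$

Expanding both sides verifies the identity

$$D(\nu,j)=jm+(\nu-j)\sigma_j,\qquad2\leqslant j\leqslant\nu.\tag{3}$$

In particular, $h(\nu,1)=g(\nu,2)\geqslant m$. For $2\leqslant j\leqslant\nu-1$, we use (3) with $j+1$ in place of $j$, together with $g(\nu-j+1,2)=2\nu-2j-\frac32$, to obtain

$$m-h(\nu,j)\leqslant j-\frac74+\frac3{2\nu}-\frac{(\nu-j-1)(j-1)}{j+1}\leqslant\sigma_j.\tag{4}$$

When $j\geqslant3$, the last inequality holds because $j-\frac74\leqslant2(j-2)$. When $j=2$, it reads $\frac14-\frac{\nu-3}3\leqslant\frac3{2\nu}$. This is true for $\nu=3$, and the left side is negative for $\nu\geqslant4$.

Now take a node $v$ with $j(v)=j\geqslant2$ that is the end of $b\leqslant\nu-j$ long connectors. By (3) and (4), these connectors and the $j$ short connectors at $v$ have total value at least

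$$jm+(\nu-j)\sigma_j+b(m-\sigma_j)\geqslant(j+b)m.$$

Each remaining proper long connector has value $h(\nu,1)\geqslant m$, and each dangling one contributes $2|Y|\geqslant m$ to the right side of (2). That side is thus at least $m$ times the number of connectors, hence at least $k\nu m$. This proves (2).

*Switching.* A proper long connector can be turned into a short one by adding either of its two nodes to $Y$. Consider the maps

$$\alpha:(Y,C,u,v)\mapsto(Y\cup\{u\},\,C\cup\{u\},\,v),\qquad\beta:(Y,C,u,v)\mapsto(Y\cup\{v\},\,C,\,u),$$

defined on all sets $Y$ together with their proper long connectors. Write $\nu=\nu(Y)$ and $j=j(v)$, both computed in $Y$.

Adding $u$ enlarges $C$ and leaves the other components unchanged, after which $v$ is adjacent to $j+1$ components. So $\alpha$ produces a short connector of value $g(\nu,j+1)$. The node $u$ can be recovered as the only neighbor of $v$ in $C\cup\{u\}$. Hence $\alpha$ is injective.

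Adding $v$ leaves $\nu-j+1$ components, one of which is $C$, after which $u$ is adjacent to exactly two of them. So $\beta$ produces a short connector of value $g(\nu-j+1,2)$. The node $v$ can be recovered as the only neighbor of $u$ in $(Y\cup\{v\})\setminus C$. Hence $\beta$ is injective too.

If a triple $(Y',C',w)$ lies in both images, then $w$ has exactly one neighbor in $C'$ and exactly one in $Y'\setminus C'$, so the connector is counted in $\Gamma_2(Y')$. Under either map, the probability of $Y$ is $(1-t)/t$ times that of the enlarged set. Summing values, we get

$$\mathrm E\,H\leqslant\frac{1-t}{2t}\big(\mathrm E\,\Gamma+\mathrm E\,\Gamma_2\big).$$

With $\Delta:=\mathrm E\,[2|Y|\delta(Y)]$, inequality (2) now yields

$$k\Phi\leqslant\frac{1+t}{2t}\,\mathrm E\,\Gamma+\frac{1-t}{2t}\,\mathrm E\,\Gamma_2+\Delta.\tag{5}$$

*The error terms.* The quantities $B$, $\Delta$ and $\mathrm E\,\Gamma_2$ all come from nodes with at most two neighbors in $Y$. Assume that $t\geqslant2/k$, and put $s:=kt$. For $i\in\{0,1,2\}$, the sequence $d^i(1-t)^d$ is nonincreasing for $d\geqslant k$, because the ratio of consecutive terms is at most $\mathrm e^{2/d-t}\leqslant1$.

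The probability that $Y$ contains neither $v$ nor any of its neighbors is $(1-t)^{d(v)+1}$. Given this event, $|Y|$ has expectation at most $nt$. Adding such a node raises $\varphi$ by at most $4\nu\leqslant4|Y|$. Moreover, it is the end of at most $d(v)$ dangling connectors $(C,u,v)$, since $u$ determines $C$. Therefore

$$B\leqslant4n^2t(1-t)^{k+1},\qquad\Delta\leqslant2n^2tk(1-t)^{k+1}.\tag{6}$$

The probability that $w\notin Y$ and that $w$ has exactly two neighbors in $Y$ is $\binom{d(w)}2t^2(1-t)^{d(w)-1}$. The contribution of $w$ to $\Gamma_2$ is then either 0 or $D(\nu,2)=4\nu-7$, and in both cases it is at most $4|Y|-7$. The conditional expectation of this quantity is at most $4nt+1\leqslant5nt$. If in addition $t\leqslant1-1/k$, then $1/(1-t)\leqslant1+s$, and so

$$\mathrm E\,\Gamma_2\leqslant\tfrac52\,n^2t\,s^2(1+s)(1-t)^k.\tag{7}$$

*Integration.* Put

$$\Psi(t):=\frac{\Phi(t)}{(1-t^2)^k},\qquad Q(s):=4+4s+\tfrac52s^2+\tfrac52s^3.$$

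For $2/k\leqslant t\leqslant1-1/k$, inequality (5) gives

$$\mathrm E\,\Gamma\geqslant\frac{2kt}{1+t}\,\Phi-(1-t)\,\mathrm E\,\Gamma_2-2t\Delta.$$

Substituting this in (1), and using (6) and (7), we find

$$\Phi'+\frac{2kt}{1-t^2}\,\Phi\leqslant n^2t(1-t)^kQ(kt).\tag{8}$$

For $1-1/k<t<1$, we use instead $\Gamma_2\leqslant\Gamma$ in (5), which gives $\mathrm E\,\Gamma\geqslant kt\Phi-t\Delta$. Since

$$\frac{2kt}{1-t^2}-\frac{kt}{1-t}=\frac{kt}{1+t}\leqslant\frac k2,$$

it follows from (1) and (6) that (8) holds in this range with $\frac k2\Phi$ added to the right side. We divide by $(1-t^2)^k$ and use $1+t\geqslant2^t$. On the whole interval $[2/k,1)$, this gives

$$\Psi'(t)\leqslant a(t)\Psi(t)+n^2t\,2^{-kt}Q(kt),$$

where $a(t)=k/2$ for $t>1-1/k$, and $a(t)=0$ otherwise. The integral of $a$ is $\frac12$. The integral of the last term is at most $(n/k)^2$ times

$$\int_0^\infty sQ(s)2^{-s}\,ds=\frac4{(\ln2)^2}+\frac8{(\ln2)^3}+\frac{15}{(\ln2)^4}+\frac{60}{(\ln2)^5}<473.$$

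It remains to treat $t\leqslant2/k$. Since $\varphi(\nu(Y))\leqslant2|Y|(|Y|-1)$, we have $\Phi(t)\leqslant2n^2t^2\leqslant8(n/k)^2$. Also $(1-4/k^2)^k\geqslant\frac16$, by inspection for $k=3,4$ and by Bernoulli's inequality for $k\geqslant5$. Thus $\Psi(t)\leqslant48(n/k)^2$ in this range. Gronwall's inequality, started at $t=2/k$, now shows that for all $t<1$,

$$\Psi(t)\leqslant\mathrm e^{1/2}(48+473)(n/k)^2\leqslant900\,(n/k)^2.\qquad\square$$

**Proof of the first theorem.** Let $Y$ be uniformly distributed over the subsets of $\mathcal N$. By the Wallace–Wets criterion, $\rho$ is the probability that $Y$ or $\mathcal N\setminus Y$ has at least two components. Applying the preceding theorem with $t=\frac12$ to each of these two sets gives (a).

For (b), let

$$r:=\lfloor k/2\rfloor,\qquad L:=\lfloor n/(k+1)\rfloor.$$

Then $L\geqslant2$, and $L\geqslant\frac23\,n/(k+1)\geqslant n/(2k)$. If $k$ is odd, set aside one node, the *hub*, and join it to all the others. Divide the remaining nodes (all of them, if $k$ is even) into cliques $K_1,\ldots,K_L$ with at least $2r+1$ nodes each. For each $i$, taken modulo $L$, join $K_i$ to $K_{i+1}$ by a matching $M_i$ with $r$ edges, in such a way that no node belongs to two matchings. In each $K_i$, choose a node $z_i$ that belongs to no matching. Orient the edges arbitrarily.

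Deleting fewer than $2r$ nodes from this ring of cliques leaves every clique nonempty, and leaves an edge in all but at most one of the matchings. The ring is therefore $2r$-connected, and the network, with its hub when $k$ is odd, is $k$-connected.

If $k$ is even, let $S:=Y$. If $k$ is odd, let $S$ be whichever of $Y$ and $\mathcal N\setminus Y$ does not contain the hub. In both cases $S$ is a uniformly distributed subset of the ring. Let $A_i$ be the event that $z_{i+1}\in S$ and that no edge of $M_i$ has both ends in $S$. These events involve disjoint sets of nodes, so they are independent. Their common probability $q$ satisfies

$$q=\tfrac12\big(\tfrac34\big)^r\leqslant\tfrac38,\qquad Lq\geqslant\lambda/4.$$

If $A_i$ and $A_l$ both occur, with $i\neq l$, then $z_{i+1}$ and $z_{l+1}$ lie in different components of $S$. Hence $\rho$ is at least the probability that two or more of the events occur. It follows that

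$$1-\rho\leqslant(1+Lq)(1-q)^{L-1}\leqslant2(1+Lq)\,\mathrm e^{-Lq}\leqslant(2+\lambda/2)\,\mathrm e^{-\lambda/4}.$$

Finally, let $L':=\min\{L,\lfloor1/q\rfloor\}$. Then $L'\geqslant2$ and $\frac14\min\{1,\lambda\}\leqslant L'q\leqslant1$. Considering only the first $L'$ events, we obtain

$$\rho\geqslant\binom{L'}2q^2(1-q)^{L'-2}\geqslant\frac{(L'q)^2}{4\mathrm e}\geqslant\frac{\min\{1,\lambda^2\}}{200}.\qquad\square$$

We have not optimized the constants, and they are too large for (a) to say anything about networks as small as those tested in [8]. Nor do we determine the minimum number of facets below the threshold. There, (b) shows that the proportion of facets can be exponentially small in $\lambda$, but we prove no matching lower bound.

**Minimum separating sets.** The second theorem is also sharp when $t$ is close to 1. There it counts the *separating $k$-sets*, that is, the sets of $k$ nodes whose deletion disconnects the network. Kanevsky [5] proved that a $k$-connected graph has $O(2^kn^2/k)$ of them, which is the best earlier bound known to us, and gave examples with $\Omega(2^kn^2/k^2)$. The examples turn out to have the right order.

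**Corollary (number of minimum separating sets).** *For $k\geqslant3$, a $k$-connected network with $n$ nodes has at most $900\cdot2^k(n/k)^2$ separating $k$-sets. If $n\geqslant2k+2$, some such network has at least $\frac1{32}\,2^k(n/k)^2$.*

**Proof.** Suppose there are $N$ separating $k$-sets. The random set $Y$ equals the complement of any given one with probability $t^{n-k}(1-t)^k$. The second theorem therefore gives

$$N\,t^{n-k}\leqslant900\,(n/k)^2(1+t)^k\qquad\text{for }0<t<1,$$

and we let $t$ tend to 1.

In the network constructed for (b), choose two of the matchings and one end of each of their $2r$ edges, and add the hub if $k$ is odd. The resulting $k$ nodes separate two of the $z_i$. Distinct choices give distinct sets, and their number is $\binom L2\,4^r\geqslant\frac1{32}\,2^k(n/k)^2$. $\square$
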